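\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[scale=0.72]{geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}

\title{A sharp bias--variance trade-off in Markov chain quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov chain quasi-Monte Carlo (MCQMC) lowers the variance of Markov chain Monte Carlo (MCMC) by driving one chain with dependent inputs. Du and He combined it with coupled chains, aiming at an unbiased estimator that keeps this gain. We determine how far the two aims are compatible when the inputs are chosen without knowledge of the sampler. With at least three inputs per iteration, their estimator is unbiased for all Gibbs samplers and burn-in periods only if the inputs are independent and uniform. More generally, let $N$ be the sample size, and require that the bias left after a perfect burn-in be at most $\delta^{\theta N-o(N)}$ over chains that converge uniformly at rate $\delta$. The smallest worst-case ratio of the asymptotic variance to that of MCMC is then $0$ for $\theta\le1/2$, $2\theta-1$ for $1/2\le\theta\le1$, and $1$ for $\theta\ge1$. This worst case is over samplers that forget their inputs geometrically fast. For $\delta<1/27$ and at least three inputs, the same law holds with Gibbs samplers alone. At $\theta=1/2$ our driving sequence has error $N^{-1+o(1)}$ for polynomial integrands and Gaussian Gibbs samplers with geometric meeting times. We prove that this sequence exists, but give no efficient generator for it.
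\end{abstract}

\section{Introduction}
Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)$ by averaging $f$ over $N$ states of a chain with stationary distribution $\pi$. The average has a bias of order $N^{-1}$ caused by the initial state, and running many chains in parallel does not reduce it. Building on Glynn and Rhee \cite{glynn}, Jacob et al.\ \cite{jacob} removed this bias with a correction term computed from two coupled chains.

The root mean square error (RMSE) of MCMC is of order $N^{-1/2}$. To improve it, Markov chain quasi-Monte Carlo (MCQMC) replaces the independent and identically distributed (IID) uniform inputs by a weakly completely uniformly distributed (WCUD) sequence \cite{harase,liao,owentribble,tribbleowen}; see \cite{owen} for a recent survey. Consistency on continuous spaces was proved in \cite{cdo}. Error bounds are available under contraction conditions \cite{chen,liu,tanhe} or through existence arguments \cite{dickrudolf,drz}. These bounds also control the bias, but only by a power of $N$.

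Du and He \cite{duhe} put a randomized WCUD sequence into the estimator of \cite{jacob} and observed large variance reductions for Gibbs samplers. Their Proposition~1 asserts that the estimator stays unbiased, on the ground that each input is marginally uniform. However, the law of a state depends on the \emph{joint} law of the earlier inputs. Murray and Elliott \cite{murray} had already noted, for an autoregression, that dependent inputs can change the limiting variance. This leaves the question whether a better randomization could give both unbiasedness and variance reduction. Antithetic chains \cite{craiu,frigessi} and array-RQMC \cite{ddpz,llt} avoid the question, because they place the dependence across different chains. For a single chain we know of no earlier lower bound on the bias that covers all driving sequences.

We make three contributions. Firstly, we show that no randomization works. With at least three inputs per iteration, every driving sequence that is not IID uniform makes the estimator biased for some Gibbs sampler satisfying the assumptions of \cite{duhe}. Secondly, we prove a quantitative form of this obstruction. If the worst-case bias over chains with convergence rate $\delta$ is at most $\delta^{\theta N-o(N)}$, where $1/2<\theta\le1$, then the worst-case asymptotic variance is at least $2\theta-1$ times that of MCMC. Thirdly, we construct sequences that attain this bound for all samplers that forget their inputs geometrically fast. Their bias bound needs only geometric ergodicity, with no smoothness or contraction of the update function. Thus $\delta^{N/2}$ is, on the exponential scale, the least bias at which MCQMC can beat the Monte Carlo rate on all such samplers.

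Section~\ref{sec:back} fixes notation, and Section~\ref{sec:main} states the trade-off. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the construction and its convergence analysis. Section~\ref{sec:ex} treats a Gaussian example and the generators used in \cite{duhe}. Section~\ref{sec:concl} discusses limitations.

\section{Background}\label{sec:back}
We write $\U$ for the uniform distribution on the space at hand, $\|\mu\|_{\TV}=\sup_A|\mu(A)|$, $\|Z\|_2=(\E|Z|^2)^{1/2}$, and $\mathcal W_2$ for the quadratic Wasserstein distance. The standard normal distribution function is $\Phi$.

\subsection{Markov chain Monte Carlo}
A \emph{sampler} is a measurable update function $\phi:\Omega\times(0,1)^d\to\Omega$ on a standard Borel space. Its kernel $P(\bm x,\cdot)$ is the law of $\phi(\bm x,\bm u)$ for $\bm u\sim\U$, and $\pi$ is its stationary distribution. The chain is $\bm X_0\sim\pi_0$, $\bm X_t=\phi(\bm X_{t-1},\bm u_t)$. The number $d$ is fixed throughout.

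In a \emph{Gibbs sampler}, the state consists of $s$ blocks, and the coordinates of $\bm u$ are split into $s$ nonempty groups. For $i=1,\dots,s$ in turn, block $i$ is redrawn from its full conditional distribution by a measurable function of the other blocks and the $i$-th group. We call it \emph{Gaussian} if $\pi$ is a nondegenerate normal law on $\mathbb R^d$ and each block is drawn as its conditional mean plus a fixed matrix times $\Phi^{-1}$ of its inputs.

\subsection{Markov chain quasi-Monte Carlo}
A \emph{variable matrix} is a random $N\times d$ matrix $V$ with rows $\bm v_1,\dots,\bm v_N\in(0,1)^d$, independent of all other randomness. Its law is arbitrary, but the same $V$ serves all samplers and integrands. A sequence of such matrices is \emph{array-WCUD} if, when the entries are read row by row, the overlapping tuples of each fixed length have star discrepancy tending to zero in probability.

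We extend $V$ by IID uniform rows $\bm v_t$ for $t\in\mathbb Z\setminus\{1,\dots,N\}$. Given a burn-in period $k\ge1$, we set $\bm u_t=\bm v_{t-k+1}$ and $m=N+k-1$. Thus $V$ drives steps $k,\dots,m$, as in \cite{duhe}. We write $\E_0$ for expectation when all inputs are IID uniform.

\subsection{The coupled estimator}
A second chain starts from $\bm Y_0\sim\pi_0$, and $\bm Y_t$ is computed from $(\bm X_t,\bm Y_{t-1},\bm u_{t+1})$ and fresh randomness. With IID inputs, $\bm Y_t$ has the law of $\bm X_t$. From a meeting time $\tau$ on, $\bm X_t=\bm Y_{t-1}$. Du and He use a maximal coupling of each block. With $\Delta_t=f(\bm X_t)-f(\bm Y_{t-1})$, the estimator is
\begin{equation}\label{eq:F}
F_{k:m}=\frac1N\sum_{t=k}^mf(\bm X_t)+\sum_{t>k}\min\Big(1,\frac{t-k}N\Big)\Delta_t=:\mathrm{MCMC}_{k:m}+\mathrm{BC}_{k:m}.
\end{equation}
The \emph{stationary bias} is
\[
b(V;\phi,f)=\E[\mathrm{MCMC}_{k:m}]-\pi(f)\qquad\text{for }\pi_0=\pi .
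\]
It depends neither on $k$ nor on the coupling. If $\pi_0=\pi$ and $\E[\mathrm{BC}_{k:m}]\to0$ as $k\to\infty$, then it is the limit of the bias of $F_{k:m}$.

\section{The bias--variance trade-off}\label{sec:main}
Let $\mathcal M(\delta)$ be the class of samplers with
\begin{equation}\label{eq:class}
\sup_{\bm x}\|P^t(\bm x,\cdot)-\pi\|_{\TV}\le4\delta^{t-1},\qquad t\ge1.
\end{equation}
We let $\mathcal C$ be either of the following classes, with the constant $r$ shown.
\begin{itemize}
\item[(i)] $\mathcal C=\mathcal M(\delta)$, where $d\ge1$, $0<\delta<1$ and $r=\delta$.
\item[(ii)] $\mathcal C$ consists of the Gibbs samplers in $\mathcal M(\delta)$, where $d\ge3$, $0<\delta<1/27$ and $r=\delta^{1/3}$.
\end{itemize}
The worst-case bias of $V$ is
\[
\beta(V)=\sup\{|b(V;\phi,f)|:\phi\in\mathcal C,\ 0\le f\le1\}.
\]
We use two assumptions, both about the sampler with IID inputs. The first is for upper bounds on the bias and the second is for the variance.

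\begin{assumption}\label{ass1}
There are $\delta\in(0,1)$, $C<\infty$ and a function $W\ge\max(1,|f|)$ with $\pi(W)+\pi_0(W)<\infty$ such that $|P^th-\pi(h)|\le C\delta^tW$ for all $t\ge0$ and $|h|\le W$.
\end{assumption}

\begin{assumption}\label{ass2}
We have $\E_0f(\bm X_t)\to\pi(f)$. There are $\gamma\in(0,1)$, $C<\infty$ and functions $G_j$ such that, with IID inputs,
\[
\|f(\bm X_t)-G_j(\bm u_{t-j+1},\dots,\bm u_t)\|_2\le C\gamma^j\quad(t\ge j\ge0),\qquad\|\Delta_t\|_2\le C\gamma^t\quad(t\ge1).
\]
\end{assumption}

Assumption~\ref{ass1} is geometric ergodicity with rate $\delta$. In Assumption~\ref{ass2}, the first inequality is a form of geometric-moment contraction \cite{wushao}. It holds for Gaussian Gibbs samplers and polynomial $f$ if $\pi_0$ has all moments. The second follows from the moment and meeting-time assumptions of \cite{duhe,jacob} by H\"older's inequality.

Under Assumption~\ref{ass2}, the asymptotic variance $\sigma_f^2=\lim_NN\,\E_0(F_{k:m}-\pi(f))^2$ exists; see Section~\ref{sec:var}. When $\sigma_f>0$, the \emph{variance ratio} of a sequence $(V_N)$ is $\limsup_NN\operatorname{Var}(F_{k:m})/\sigma_f^2$, with $k$ fixed. The \emph{worst-case variance ratio} is its supremum over all problems that satisfy Assumption~\ref{ass2} with $\sigma_f>0$.

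\begin{theorem}\label{thm}
Let $\mathcal C$ be as in (i) or (ii), and let $\theta\ge0$. Among all sequences of variable matrices with
\begin{equation}\label{eq:budget}
\limsup_{N\to\infty}\beta(V_N)^{1/N}\le\delta^\theta,
\end{equation}
the minimum of the worst-case variance ratio is
\[
\begin{cases}0,&\theta\le1/2,\\2\theta-1,&1/2\le\theta\le1,\\1,&\theta\ge1.\end{cases}
\]
It is attained by an array-WCUD sequence. The value is the same if the worst-case variance ratio is taken over Gibbs samplers only.
\end{theorem}

The lower bound is Proposition~\ref{pro:lower}(b). For $\theta<1$, the upper bound follows from Propositions~\ref{pro:bias} and~\ref{pro:var}, applied with $\max(\theta,1/2)$. For $\theta\ge1$ it is attained by IID inputs.

\section{Lower bounds}\label{sec:lower}
\begin{proposition}\label{pro:lower}
Let $\mathcal C$ be as in (i) or (ii).
\begin{itemize}
\item[(a)] Every variable matrix satisfies $\|\mathrm{law}(V)-\U\|_{\TV}\le4N\delta^{-N-1}\beta(V)/(1-r)$.
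\item[(b)] Suppose that \eqref{eq:budget} holds with $\theta>1/2$, and let $c<2\min(\theta,1)-1$. Consider the Gibbs sampler $\bm X_t=\bm u_t$ for the uniform target, with the maximal coupling. For some $j\ge1$, one of the integrands $\sqrt2\cos(2\pi jx_1)$ and $\sqrt2\sin(2\pi jx_1)$ has variance ratio at least $c$.
\end{itemize}
\end{proposition}

The proof rests on a lemma which shows that the bias detects every departure from uniformity in a window of inputs, averaged over the position of the window. Let $\mu_t^L$ be the law of $(\bm v_{t-L+1},\dots,\bm v_t)$.

\begin{lemma}\label{lem:record}
For every $L\ge1$,
\[
\Big\|\frac1N\sum_{t=1}^N\mu_t^L-\U\Big\|_{\TV}\le\epsilon_L:=\frac{2\delta^{-L}\beta(V)}{1-r}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a chain that stores its inputs.} Let $s=1$ in case (i) and $s=3$ in case (ii), so that $r^s=\delta$. Split the $d$ inputs into $s$ nonempty groups. Fix $p$ with $2^p\ge1/\delta$, and call the leading $p$ binary digits of all inputs in a group a \emph{letter}. The chain holds a word in $\mathbb F=\{0,1\}^{pdL}$, and an iteration has $s$ stages. At stage $i$, with probability $r$, it appends the letter of group $i$ and deletes equally many of the oldest bits. Otherwise it resets the word to a uniform one. For now these choices use extra IID randomness. With IID inputs the uniform law is stationary, and $t$ iterations contain no reset with probability $\delta^t$. Hence \eqref{eq:class} holds in case (i).

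\emph{Step 2: a Gibbs sampler that does the same.} Let $s=3$ and read indices modulo 3. Let $T_i$ be the kernel on $\mathbb F$ that appends a uniform letter for group $i$ and deletes the oldest bits. Define a law $Q$ for $(e_1,e_2,e_3)\in\mathbb F^3$ as a mixture of four components. Component $i\in\{1,2,3\}$ has weight $r$; it draws $e_i,e_{i+2}$ independently and uniformly, and $e_{i+1}\sim T_i(e_i,\cdot)$. The last component is uniform and has weight $1-3r>0$.

Each $e_i$ is uniform in every component, so conditioning on $e_i$ leaves the weights unchanged. Outside component $i$, the words $e_i$ and $e_{i+1}$ are independent. Thus a draw from $Q(\cdot\mid e_i)$ passes from $e_i$ to $e_{i+1}$ exactly as stage $i$ does, provided that component $i$ takes its letter from the input.

We now hide $e_j$ in the two blocks other than $j$, in the manner of the inner-product extractor \cite{chor}. Identify $\mathbb F$ with a finite field of characteristic two. Block $i$ is $\bm x_i=(a_{ij},c_{ij})_{j\ne i}\in\mathbb F^4$. Put
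\[
e_j(\bm x)=a_{ij}+a_{i'j}+c_{ij}c_{i'j}\quad\text{for }\{i,i',j\}=\{1,2,3\},\qquad\pi(\bm x)\propto Q(e(\bm x)).
\]
The other blocks determine $e_i$. Given them, $\bm x_i\mapsto(e_j,c_{ij})_{j\ne i}$ is a bijection of $\mathbb F^4$. So the Gibbs update of block $i$ draws $(e_j)_{j\ne i}$ from $Q(\cdot\mid e_i)$, draws the $c_{ij}$ independently and uniformly, and solves for the $a_{ij}$. After each iteration, $e_1$ is the word of Step~1.

We check \eqref{eq:class}. With IID inputs, the law of $e$ after $t$ iterations is within $\delta^{t-1}$ of $Q$. Fix $j$. Its two blocks are updated alternately. Let $(a_n,c_n)$ be the pair drawn for $j$ at the $n$-th of these updates, and let $e^{(n)}$ be the resulting value of $e_j$. Let $(a_0,c_0)$ be the initial pair in the block updated second. Then
\[
a_{2t}=a_0+\sum_{n=1}^{2t}e^{(n)}+\sum_{l=1}^tc_{2l-1}(c_{2l-2}+c_{2l}).
\]
The variables $c_{2l-1}$ with $l<t$ are not among the final $c$'s. Unless $c_0=c_2=\dots=c_{2t-2}$, one of them has a nonzero coefficient. In that case $a_{2t}$ is uniform given the $e$-process and all the other $c$'s, including those for other $j$. The exception has probability $|\mathbb F|^{1-t}\le\delta^{t-1}$. The state is in bijection with $e$, the six final $c$'s and the three values $a_{2t}$, whose law under $\pi$ is $Q\otimes\U\otimes\U$. Its distance from $\pi$ is therefore at most $4\delta^{t-1}$.

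\emph{Step 3: removing the extra randomness.} We adapt a device from \cite{murray}. Attach to each of the $s$ blocks a seed in $[0,1)^{\mathbb N}$, uniform and independent under the target. At each stage, map the unused digits of the first input of the group, preserving measure, to $\bm w\in[0,1)^{\mathbb N}$. Add $\bm w$ modulo one to the seed of the block updated last. Use the first coordinate of the sum as the extra randomness, and store the remaining coordinates as the new seed.

With IID inputs the sum is uniform and independent of the past and of the letter. So this is a valid sampler, a Gibbs sampler if $s=3$, and \eqref{eq:class} persists. Now start from the target and condition on arbitrary independent inputs. The extra variables are then shifts of distinct coordinates of one initial seed. They are thus IID uniform, and independent of the inputs and of the initial blocks without their seeds.

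\emph{Step 4: reading the word.} Take $k>L$ and $0\le j\le sL$. Complete the last $j$ input letters at time $t$ to a word by putting independent uniform bits in front. Average its law over $t=k,\dots,m$ and subtract $\U$, and call the result $\nu_j$. Define $B_j$ in the same way from the last $j$ letters of the stored word. Indicator integrands give $\|B_j\|_{\TV}\le\beta(V)$. Conditioning on the last reset gives
\[
B_j=\sum_{i<j}(1-r)r^i\nu_i+r^j\nu_j,\qquad\text{so}\qquad B_j-B_{j-1}=r^j(\nu_j-\nu_{j-1}).
\]
Since $\nu_0=0$, we obtain $\|\nu_{sL}\|_{\TV}\le2\beta(V)\sum_{j=1}^{sL}r^{-j}\le\epsilon_L$. Letting $p\to\infty$ proves the lemma.
\end{proof}

Lemma~\ref{lem:record} does not make individual windows uniform, since departures at different times may cancel. We get around this with statistics that concentrate under IID inputs.

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
Drop the first or the last row of each window in Lemma~\ref{lem:record}. Both $\sum_{t=1}^N\mu_t^{L-1}$ and $\sum_{t=0}^{N-1}\mu_t^{L-1}$ are then within $N\epsilon_L$ of $N\U$. As $\mu_0^{L-1}=\U$,
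\begin{equation}\label{eq:last}
\|\mu_N^{L-1}-\U\|_{\TV}\le2N\epsilon_L .
\end{equation}
Taking $L=N+1$ proves (a).

For (b), take integers $D\ge1$, $L\le N$ and $1\le R\le2L-N$. By \eqref{eq:last}, $\|\mu_t^L-\U\|_{\TV}\le2N\epsilon_L$ for every $t>N$. Hence
\begin{equation}\label{eq:sum}
\Big\|\sum_{t=1}^{N+R}\mu_t^L-(N+R)\U\Big\|_{\TV}\le3N^2\epsilon_L .
\end{equation}
For an interval $J$ of integers, put
\[
Z(J)=\frac1D\sum_{j=1}^D\Big|\sum_{t\in J}e^{2\pi\ii jv_{t,1}}\Big|^2 .
\]
With IID inputs, the functions $e^{2\pi\ii j(v_{t,1}-v_{t',1})}$ with $t\ne t'$ and $j\ge1$ are orthonormal. So $\E_0(Z(J)-|J|)^2\le|J|^2/D$. Suppose that $|J|\le L$ and that $J$ ends in $[0,N]$. The function $|Z(J)-|J||$ is nonnegative and at most $N^2$. Integrating it against the measures in \eqref{eq:sum} gives
\begin{equation}\label{eq:conc}
\frac1R\sum_{h=1}^R\big|\E Z(J+h)-|J|\big|\le\eta:=\frac{2N^2D^{-1/2}+3N^4\epsilon_L}R .
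\end{equation}

Split $I=\{1-R,\dots,N\}$ into consecutive intervals $J_1,J_2,J_3$ with $|J_1\cup J_2|=|J_2\cup J_3|=L$. For complex numbers,
\[
|z_1+z_2+z_3|^2=|z_1+z_2|^2+|z_2+z_3|^2-|z_1|^2-|z_2|^2-|z_3|^2+|z_1+z_3|^2 .
\]
We drop the last term and apply \eqref{eq:conc} to the other five. The average of $\E Z(I+h)$ over $h$ is then at least $2L-N-R-5\eta$. Each $I+h$ consists of $\{1,\dots,N\}$ and $R$ indices of independent uniform rows. Therefore
\[
\E Z(\{1,\dots,N\})\ge2L-N-2R-5\eta .
\]
Fix $1/2<\theta'<\min(\theta,1)$ and a large $D$. Put $L=\lfloor\theta'N\rfloor$ and $R=\lceil ND^{-1/4}\rceil$. By \eqref{eq:budget}, $\epsilon_L$ is exponentially small, and so
\[
\liminf_NN^{-1}\E Z(\{1,\dots,N\})\ge2\theta'-1-12D^{-1/4}.
\]
The right side exceeds $c$ for suitable $\theta'$ and $D$.

For the sampler in (b) we have $\tau\le2$, $\mathrm{BC}_{k:m}=0$ and $\sigma_f^2=1$. The quantity $N^{-1}\E Z(\{1,\dots,N\})$ is the average of $N\E F_{k:m}^2$ over the $2D$ integrands with $j\le D$. Also $|\E F_{k:m}|\le2\sqrt2\,\epsilon_L$ by Lemma~\ref{lem:record}. One of these integrands thus has variance ratio at least $c$.
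\end{proof}

\begin{corollary}\label{cor}
Let $d\ge3$, and suppose that the entries of $V$ are not IID uniform. There are a three-block Gibbs sampler and an indicator $f$ such that, with $\pi_0=\pi$ and the blockwise maximal coupling, $F_{k:m}$ is biased for all large $k$. Moreover, $\E f(\bm X_t)\to\pi(f)$ and $\tau$ has a geometric tail, so Assumptions 1--3 of \cite{duhe} hold.
\end{corollary}

\begin{proof}
Fix $\delta<1/27$. The proof of Proposition~\ref{pro:lower}(a) uses only indicators and the samplers of Lemma~\ref{lem:record}. One of these pairs therefore has $b(V;\phi,f)\ne0$. Each full conditional dominates $(1-3r)\U$. So every coupled iteration with IID inputs produces a meeting with probability at least $(1-3r)^3$, and
\[
\mathbb P(\tau>t)\le\big(1-(1-3r)^3\big)^{t-N-1}.
\]
Hence $\E|\mathrm{BC}_{k:m}|\le\sum_{t>k}\mathbb P(\tau>t)\to0$, and the bias tends to $b(V;\phi,f)$. Convergence of $\E f(\bm X_t)$ follows from \eqref{eq:class}, since the inputs after step $m$ are IID.
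\end{proof}

\section{An optimal variable matrix and its convergence analysis}\label{sec:upper}
We pair segments of $V$ that lie about $\theta N$ rows apart, so that each segment is IID but the errors of two partners cancel. Distance alone is not enough for our bias bound, because geometric ergodicity says nothing about inputs that depend on the past. We therefore let the partners interact only through statistics blurred by band-limited noise.

\subsection{The construction}
Fix $\theta\in[1/2,1)$ and let $N$ be large. Set
\[
K=\lfloor(1-\theta)N\rfloor,\quad M=\lceil\log N\rceil,\quad\ell=\lceil\log^2N\rceil,\quad q=\lceil\log\log N\rceil,\quad\varsigma=e^{\sqrt{\log N}}.
\]
Let $\bm\xi(\bm u)=\Phi^{-1}(\bm u)$ coordinatewise, and $\tilde{\bm\xi}=\bm\xi\,1_{\{|\bm\xi|_\infty\le\log N\}}$. Let $1,g_1,g_2,\dots$ be a real orthonormal basis, in $L^2((0,1)^d)$, of the polynomials of degree at most $q$ in $\tilde{\bm\xi}$. The normal density is bounded below on $[-1,1]^d$, so a Legendre expansion on that cube gives $|g_i|\le B:=(C_d\log N)^q$ for a constant $C_d\ge1$.

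A \emph{monomial} is a product $g_{i_1}(\bm v_{t_1})\cdots g_{i_h}(\bm v_{t_h})$ with $1\le h\le q$ and $t_1<\dots<t_h<t_1+\ell$. With IID rows, distinct monomials are centered and orthonormal. A \emph{pattern} $\alpha$ is a monomial up to a time shift, and $|\alpha|$ is its number of factors. The number $D$ of patterns is at most $(\ell(q+1)^d)^q$. For each fixed $\lambda\ge1$,
\begin{equation}\label{eq:small}
D(B\lambda)^q=\exp\big(O((\log\log N)^3)\big)=o(\varsigma).
\end{equation}

For a segment $A$ of $n\asymp N/\log N$ rows, let $S_\alpha(A)$ be the sum of the monomials of pattern $\alpha$ that start in its first $n-\ell$ rows. Write $\bm S=(S_\alpha)\in\mathbb R^D$. Let $\bm\zeta\in\mathbb R^D$ have IID coordinates with density proportional to $(\sin(x/4)/x)^4$. This density has finite variance, and its characteristic function vanishes outside $[-1,1]$.

Put $R=\lceil2nB^q\rceil+2$ and $\mathcal J=\mathbb Z^D\cap[-R,R]^D$. The \emph{label} of $A$ is $\bm J=\lfloor\bm S(A)+\varsigma\bm\zeta\rfloor$, with one exception. If this point is outside $\mathcal J$, or if an independent event of probability $R^{-2}$ occurs, then $\bm J$ is drawn uniformly from $\mathcal J$. Define
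\[
\kappa_j(A)=\mathbb P(\bm J=j\mid A),\qquad p_j=\int\kappa_j\,d\U\ge R^{-2}|\mathcal J|^{-1}.
\]
Let $\Gamma$ be a law for $(\bm J,\bm J')$ that has both marginals $(p_j)$ and minimizes $\E|\bm J+\bm J'|^2$.

\begin{algorithm}[ht]
\caption{The variable matrix with parameter $\theta$}\label{alg}
\begin{algorithmic}[1]
\STATE Split rows $1,\dots,K$ into $M$ consecutive segments whose lengths differ by at most one.
\STATE Pair each segment $A$ with the segment $A'$ that lies $N-K$ rows later.
\FOR{each pair, independently}
\STATE Draw $(\bm J,\bm J')\sim\Gamma$.
\STATE Given these labels, draw $A$ and $A'$ independently with densities $\kappa_{\bm J}/p_{\bm J}$ and $\kappa_{\bm J'}/p_{\bm J'}$.
\ENDFOR
\STATE Fill the $N-2K$ middle rows with IID uniform variables.
\end{algorithmic}
\end{algorithm}

The density $\Psi$ of $V$ is the product, over the pairs, of
\begin{equation}\label{eq:pair}
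\sum_{j,j'}\Gamma(j,j')\frac{\kappa_j(A)\kappa_{j'}(A')}{p_jp_{j'}}.
\end{equation}
Both marginals of \eqref{eq:pair} are uniform, so any set of rows that meets at most one segment of each pair is IID uniform. This covers the first $N-K$ rows and also the last $K$ rows. The Glivenko--Cantelli theorem, applied to these two parts, shows that the sequence is array-WCUD. It also covers every window of $L$ consecutive rows, where
\begin{equation}\label{eq:L}
L=N-K-\lceil K/M\rceil=\theta N-o(N).
\end{equation}

\subsection{The bias}
\begin{proposition}\label{pro:bias}
Let $V$ be given by Algorithm~\ref{alg}. Under Assumption~\ref{ass1}, for any $\delta\in(0,1)$,
\[
\sup_{k,t}|\E f(\bm X_t)-\E_0f(\bm X_t)|\le\delta^{\theta N-o(N)}.
\]
The term $o(N)$ depends on the problem only through $\delta$, $C$, $\pi(W)$ and $\pi_0(W)$. In particular $\beta(V)\le\delta^{\theta N-o(N)}$. If also $\E_0|\Delta_t|\le C\delta^t$ for all $t\ge1$, then $\sup_k|\E F_{k:m}-\pi(f)|\le\delta^{\theta N-o(N)}$.
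\end{proposition}

We first show that $\Psi$ is essentially a mixture of products that involve few rows. Consider representations
\begin{equation}\label{eq:rep}
h(V)=\int\prod_{t\in T_\omega}h_{\omega,t}(\bm v_t)\,\nu(d\omega),
\end{equation}
where $\nu$ is a complex measure, $T_\omega\subseteq\{1,\dots,N\}$, and the factors are jointly measurable with modulus at most one. For $\lambda\ge1$, let $[h]_\lambda$ be the infimum of $\int\lambda^{|T_\omega|}|\nu|(d\omega)$ over all such representations. This quantity is subadditive and submultiplicative, and $\|h\|_\infty\le[h]_\lambda$.

\begin{lemma}\label{lem:norm}
For every fixed $\lambda\ge1$, $[\Psi]_\lambda\le e^{o(N)}$.
\end{lemma}

\begin{proof}
For a segment of length $n$ we have $[S_\alpha]_\lambda\le n(B\lambda)^q$. If $|\bm z|_\infty\le1/\varsigma$, the exponential series gives
\[
[e^{\ii\bm z\cdot\bm S}]_\lambda\le\Lambda:=\exp\big(nD(B\lambda)^q/\varsigma\big).
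\]
By Fourier inversion for the density of $\varsigma\bm\zeta$,
\[
\mathbb P(\lfloor\bm S+\varsigma\bm\zeta\rfloor=j\mid A)=(2\pi)^{-D}\int_{|\bm z|_\infty\le1/\varsigma}\chi_j(\bm z)e^{\ii\bm z\cdot\bm S}\,d\bm z
\]
with $|\chi_j|\le1$. Inserting the series shows that this function has $[\,\cdot\,]_\lambda\le\Lambda$. Hence $[\kappa_j]_\lambda\le3\Lambda$, and \eqref{eq:pair} has $[\,\cdot\,]_\lambda\le9\Lambda^2R^4|\mathcal J|^2$. Multiplying over the pairs and using \eqref{eq:small},
\[
\log[\Psi]_\lambda\le2KD(B\lambda)^q/\varsigma+O(MD\log R)=o(N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:bias}]
We have $\E f(\bm X_t)=\E_0[\Psi f(\bm X_t)]$. Take a representation \eqref{eq:rep} of $\Psi$. Write each factor as its mean plus a centered function of modulus at most two, and expand. Collecting terms by the set $T$ of centered factors gives the ANOVA decomposition $\Psi=\sum_T\Psi_T$. Here $\Psi_\emptyset=1$. By \eqref{eq:L}, $\Psi_T=0$ whenever $T$ is nonempty and lies in $L$ consecutive rows.

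Each remaining term has centered factors $h_1,\dots,h_j$ at chain times $t_1<\dots<t_j$ with $t_j-t_1\ge L$. It contributes nothing if $t<t_j$. Otherwise
\begin{equation}\label{eq:ops}
\E_0\Big[f(\bm X_t)\prod_{i=1}^jh_i(\bm u_{t_i})\Big]=\pi_0P^{t_1-1}\mathcal K_1P^{t_2-t_1-1}\mathcal K_2\cdots\mathcal K_jP^{t-t_j}f,
\end{equation}
where $\mathcal K_ig(\bm x)=\int h_i(\bm u)g(\phi(\bm x,\bm u))\,d\bm u$.

Use the norm $\sup|g|/W$. Every power of $P$ has operator norm at most $C_1=C+\pi(W)$, and each $\mathcal K_i$ has norm at most $2C_1$. Since $\mathcal K_i1=0$, the power $P^l$ following $\mathcal K_i$ may be replaced by $P^l-\pi$, whose norm is at most $C\delta^l$. These $j$ exponents sum to $t-t_1-j+1\ge L-j$. So \eqref{eq:ops} has modulus at most $\pi_0(W)C_1(2CC_1/\delta)^j\delta^L$. Summing over $T\subseteq T_\omega$ and integrating gives
\[
|\E f(\bm X_t)-\E_0f(\bm X_t)|\le\pi_0(W)C_1\delta^L[\Psi]_\lambda,\qquad\lambda=1+2CC_1/\delta .
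\]
Lemma~\ref{lem:norm} now gives the first claim. For the second, take $\pi_0=\pi$, $W=1$ and $C=8/\delta$.

For the last claim, $\E_0F_{k:m}=\pi(f)$ because the telescoping series converges absolutely. If $t<k+L$, then $\Delta_t$ has the same law as with IID inputs. If $t\ge k+L$, then $|\E\Delta_t-\E_0\Delta_t|\le(1+\|\Psi\|_\infty)C\delta^t$. Summing in \eqref{eq:F} finishes the proof.
\end{proof}

\subsection{The variance}\label{sec:var}
\begin{proposition}\label{pro:var}
Let $V$ be given by Algorithm~\ref{alg}. Under Assumption~\ref{ass2}, for every $k\ge1$,
\[
N\,\E(F_{k:m}-\pi(f))^2\to(2\theta-1)\sigma_f^2 .
\]
If in addition $\theta=1/2$, the sampler is a Gaussian Gibbs sampler and $f$ is a polynomial, then the RMSE of $F_{k:m}$ is at most $N^{-1+o(1)}$.
\end{proposition}

The following lemma expresses the cancellation between partners.

\begin{lemma}\label{lem:cancel}
Each pair in Algorithm~\ref{alg} satisfies $\|\bm S(A)+\bm S(A')\|_2\le N^{o(1)}$.
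\end{lemma}

\begin{proof}
Since $|\bm S|_\infty\le R/2-1$, Chebyshev's inequality shows that the exception in the definition of the label has probability $O(D\varsigma^2/R^2)$. On that event $|\bm J-\bm S|^2\le4DR^2$. Hence $\|\bm J-\bm S\|_2=O(D\varsigma)$.

In Algorithm~\ref{alg}, both $(A,\bm J)$ and $(A',\bm J')$ have the law of an IID segment with its label. Also $\|\bm J+\bm J'\|_2=\mathcal W_2(\bm J,-\bm J)$ by the choice of $\Gamma$. Therefore
\[
\|\bm S(A)+\bm S(A')\|_2\le\mathcal W_2(\bm S,-\bm S)+O(D\varsigma).
\]
By Lemma~\ref{lem:clt} in the Appendix, $\bm S$ is within $N^{o(1)}$ of a centered normal law in $\mathcal W_2$. The same then holds for $-\bm S$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:var}]
Constants $C$ may change from line to line. With IID inputs, Assumption~\ref{ass2} shows that $G_j(\bm u_{t-j+1},\dots,\bm u_t)$ converges in $L^2$, as $j\to\infty$, to a stationary sequence $f_t^*$ with mean $\pi(f)$. Put
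\[
H_t^j=\E_0[f_t^*\mid\bm u_{t-j+1},\dots,\bm u_t]-\pi(f).
\]
Still with IID inputs,
\begin{equation}\label{eq:forget}
\|f(\bm X_t)-f_t^*\|_2\le C\gamma^t,\qquad\|f_t^*-\pi(f)-H_t^j\|_2\le C\gamma^j .
\end{equation}
So the covariances of $(f_t^*)$ decay geometrically. Their sum is $\sigma_f^2$, since $\|\mathrm{BC}_{k:m}\|_2=O(1/N)$ with IID inputs.

\emph{Step 1: reduction to short windows.} Now use Algorithm~\ref{alg}. A variable that involves $V$ through at most $L$ consecutive rows keeps its IID law. For any other variable, the $L^2$ norm grows by a factor of at most $\|\Psi\|_\infty^{1/2}\le e^{o(N)}$. Splitting the sum at $t=k+L$ gives $\|\mathrm{BC}_{k:m}\|_2\le C/N+e^{o(N)}\gamma^L$.

By \eqref{eq:forget}, the norm of $f(\bm X_t)-\pi(f)-H_t^\ell$ is at most $C(\gamma^t+\gamma^\ell)$ for $t<k+L$. For $t\ge k+L$, inserting $H_t^L$ bounds it by $e^{o(N)}\gamma^L+C\gamma^\ell$. Since $N\gamma^\ell\to0$,
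\begin{equation}\label{eq:reduce}
\Big\|N(F_{k:m}-\pi(f))-\sum_{t=k}^mH_t^\ell\Big\|_2=O(1).
\end{equation}

\emph{Step 2: the paired rows.} Write $H_t^\ell=H_t'+H_t''$, where $H_t'$ is the orthogonal projection on the monomials in $\bm u_{t-\ell+1},\dots,\bm u_t$. Let $c_\alpha$ be the sum of the coefficients of all shifts of $\alpha$ in $H_t'$, so that $|c_\alpha|\le C\ell$. The sum of $H_t'$ over a segment $A$ equals $\sum_\alpha c_\alpha S_\alpha(A)$, apart from at most $2\ell D$ boundary monomials with coefficients $O(\ell)$. By \eqref{eq:small} and Lemma~\ref{lem:cancel}, the sum of $H_t'$ over all paired rows has norm at most $N^{o(1)}$.

Let $\epsilon_N=\|H_t''\|_2$. Conditioning on the last $j$ inputs either fixes or annihilates each monomial, so it commutes with the projection. Thus $H_t''$ is the sum over $0\le j<\ell$ of the residuals of $H_t^{j+1}-H_t^j$. The $j$-th residual has norm at most $\min(\epsilon_N,C\gamma^j)$. It depends only on $\bm u_{t-j},\dots,\bm u_t$ and has mean zero in $\bm u_{t-j}$. With IID inputs, these residuals are therefore orthogonal in $t$ for fixed $j$.

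The first $K$ rows are IID, and so are the last $K$. After discarding $O(\ell)$ boundary terms, the sum of $H_t''$ over the paired rows has norm at most $2\sqrt N\,\epsilon_N'$, where $\epsilon_N'=\sum_{j<\ell}\min(\epsilon_N,C\gamma^j)$. With \eqref{eq:reduce} this gives
\begin{equation}\label{eq:final}
\Big\|N(F_{k:m}-\pi(f))-\sum_{t=k+K}^{m-K}H_t^\ell\Big\|_2\le N^{o(1)}+2\sqrt N\,\epsilon_N' .
\end{equation}
The remaining sum involves only IID rows. Its second moment is $(N-2K)\sigma_f^2+o(N)$, and it has at most one term if $\theta=1/2$.

\emph{Step 3: the approximation error.} Polynomials in finitely many of the normal vectors $\bm\xi(\bm u_t)$ are dense in $L^2$. For a fixed polynomial, replacing $\bm\xi$ by $\tilde{\bm\xi}$ causes an $L^2$ error that tends to zero. For large $N$ the result is a linear combination of monomials and a constant. Hence $\epsilon_N\to0$, and $\epsilon_N'\to0$ by dominated convergence. The first claim follows from \eqref{eq:final}.

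For a Gaussian Gibbs sampler, the stationary state is an affine function of the past $\bm\xi(\bm u_t)$. So $H_t^\ell$ is a polynomial of degree at most $\deg f$ in $d\ell$ normal variables, with bounded Hermite coefficients. Its $L^4$ norm is at most $\ell^C$, both before and after replacing $\bm\xi$ by $\tilde{\bm\xi}$. The replacement matters only on an event of probability at most $2d\ell e^{-(\log N)^2/2}$. Thus $\epsilon_N'\le\ell\epsilon_N=O(N^{-1})$, and \eqref{eq:final} gives the second claim.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{A Gaussian Gibbs sampler}
The samplers in Lemma~\ref{lem:record} are artificial, but an exponential lower bound already holds for the simplest textbook sampler. Let $d\ge2$. Let the target have standard normal coordinates, all independent except that $x_1$ and $x_2$ have correlation $\rho$. Update the coordinates in order by inversion. This sampler has convergence rate $\rho^2$. Let $b(\rho)$ be its stationary bias for $f_\rho=x_1(x_2-\rho x_1)/(1-\rho^2)$. Let $v=N\operatorname{Var}(\mathrm{MCMC}_{k:m})$ for $\rho=0$ and $f=x_2$, so that $v=1$ with IID inputs.

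\begin{proposition}\label{pro:gauss}
If each entry of $V$ is marginally uniform, then for every $\delta\in(0,1)$,
\[
\max_{\rho^2\le\delta}|b(\rho)|\ge\frac{|1-v|}2\Big(\frac\delta4\Big)^{N-1}.
\]
If $v\ne1$, then $b(\rho)=0$ for at most $2N-2$ values of $\rho$.
\end{proposition}

\begin{proof}
Take $k=1$ and $\xi_{t,i}=\Phi^{-1}(v_{t,i})$, and generate the stationary start from the rows with $t\le0$. Solving the linear recursion gives
\[
f_\rho(\bm X_t)=\xi_{t,2}\Big(\sum_{h\ge0}\rho^{2h}\xi_{t-h,1}+\sum_{h\ge1}\rho^{2h-1}\xi_{t-h,2}\Big),\qquad\pi(f_\rho)=0 .
\]
So $b$ is a polynomial of degree at most $2N-2$. Its odd part is $\sum_{h=1}^{N-1}c_h\rho^{2h-1}$, where $c_h=N^{-1}\sum_{t=1}^N\E[\xi_{t,2}\xi_{t-h,2}]$. Hence
\[
v-1=2\sum_hc_h=b(1)-b(-1).
\]
By the extremal property of Chebyshev polynomials, a polynomial of degree at most $n$ that is bounded by one on $[-a,a]$, with $a<1$, is bounded by $(2/a)^n$ at $\pm1$. Both claims follow.
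\end{proof}

\subsection{Liao's method and Harase's method}
The two generators used in \cite{duhe} are far from the optimal bias. Liao's method \cite{liao} has exchangeable rows. In the proof above this gives $c_h=(1-h/N)(v-1)/(N-1)$. For fixed $\rho$,
\[
\frac{b(\rho)-b(-\rho)}2=-\frac{(1-v)\rho}{(1-\rho^2)N}\,(1+o(1)).
\]
So a variance reduction by any fixed fraction produces a bias of order at least $1/N$ for one of two fixed Gaussian targets.

In Harase's method \cite{harase}, the first column has one entry in each interval $[i/N,(i+1)/N)$. Take any matrix with this property, in any row order, and consider the event that two consecutive entries of that column share an interval. Its probability is $N^{-2}$ under $N^{-1}\sum_{t=1}^N\mu_t^2$ and $N^{-1}$ under $\U$. Lemma~\ref{lem:record} gives
\[
\beta(V)\ge\frac{(1-r)\delta^2(N-1)}{2N^2}.
\]
For comparison, plain MCMC with no burn-in has bias at most $4/((1-\delta)N)$ on $\mathcal M(\delta)$, from any initial state.

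\section{Conclusions and discussions}\label{sec:concl}
The coupling correction removes the bias due to the initial state, but dependent inputs create a second bias which it does not remove. The variance reductions observed in \cite{duhe} are unaffected by this. However, the spread of independent replicates measures only the variance, and pooling replicates leaves the bias in place. Theorem~\ref{thm} gives the exact asymptotic exchange between the two. For the generators used in \cite{duhe} the bias can be of order $1/N$, whereas $\delta^{N/2-o(N)}$ is compatible with beating the Monte Carlo rate and no larger exponent is.

Our results have several limitations. Firstly, Algorithm~\ref{alg} requires an optimal coupling on a very large label set, and we have no efficient implementation. Secondly, the RMSE $N^{-1+o(1)}$ is proved only for Gaussian Gibbs samplers and polynomial integrands; in general we obtain $o(N^{-1/2})$. Thirdly, when the bias is measured on Gibbs samplers alone, we have not determined the exponent for $\delta\ge1/27$ or for two blocks. Lastly, the lower bounds concern the estimator \eqref{eq:F} with inputs chosen independently of the sampler. They do not exclude exact unbiasedness for specially designed update functions \cite{murray} or for other estimators.

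\appendix
\section{Normal approximation of the pattern sums}
The proof below follows the exchangeable-pair interpolation of Bonis \cite{bonis}; see also \cite{fangkoike}. We use one standard fact \cite[Theorem 8.3.1]{ags}. Suppose that a weakly continuous curve of probability measures $\mu_x$ with finite second moments solves $\partial_x\mu_x+\operatorname{div}(\bm w_x\mu_x)=0$ in the sense of distributions. Then $\mathcal W_2(\mu_{x_0},\mu_{x_1})\le\int_{x_0}^{x_1}\|\bm w_x\|_{L^2(\mu_x)}\,dx$.

\begin{lemma}\label{lem:clt}
Let $A$ consist of $n\ge2\ell$ IID uniform rows. Put $n'=n-\ell$ and $a=2qB^q\sqrt D$. Then
\[
\mathcal W_2\big(\bm S(A),\mathcal N(0,n'I_D)\big)\le4a^2\sqrt\ell+a^3\log n .
\]
By \eqref{eq:small}, this is $N^{o(1)}$ when $n\le N$.
\end{lemma}

\begin{proof}
Let $\bm\eta_t$ be the change in $\bm S$ when row $t$ is replaced by an independent copy. At most $q$ shifts of a pattern contain that row, so $|\eta_{t,\alpha}|\le a/\sqrt D$. Since the factors of a monomial are centered, $\sum_t\E[\eta_{t,\alpha}\mid A]=-|\alpha|S_\alpha$. Exchangeability then gives, for bounded $h$,
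\begin{equation}\label{eq:stein}
\E[S_\alpha h(\bm S)]=\frac1{2|\alpha|}\sum_t\E\big[\eta_{t,\alpha}\{h(\bm S+\bm\eta_t)-h(\bm S)\}\big].
\end{equation}
Define the random matrix $T_{\alpha\alpha'}=(2|\alpha|)^{-1}\sum_t\eta_{t,\alpha}\eta_{t,\alpha'}$. As $\bm S$ is bounded, we may take $h=S_{\alpha'}$ and get $\E T=\operatorname{Cov}(\bm S)=n'I_D$. The vectors $\bm\eta_t$ and $\bm\eta_{t'}$ are independent when $|t-t'|\ge2\ell$. In the Frobenius norm, therefore, $\E\|T-n'I_D\|_F^2\le n\ell a^4$.

Let $\bm Z\sim\mathcal N(0,I_D)$ be independent of everything else. Set $x_0=\arctan(a/\sqrt{n'})$. For $x_0\le x<\pi/2$, put
\[
y=\sqrt{n'}\tan x\ge a,\qquad\bm S_x=\bm S\cos x+\sqrt{n'}\,\bm Z\sin x=(\bm S+y\bm Z)\cos x .
\]
Shifting $\bm Z$ by $\bm\eta_t/y$ multiplies its density by
\[
\exp\Big(\frac{\bm\eta_t\cdot\bm Z}y-\frac{|\bm\eta_t|^2}{2y^2}\Big)=:1+\frac{\bm\eta_t\cdot\bm Z}y+r_t .
\]
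With $z=|\bm\eta_t|^2/y^2\le1$, we have $\E[r_t^2\mid\bm\eta_t]=e^z-1-z\le a^4/y^4$. Applying \eqref{eq:stein} to bounded functions of $\bm S_x$ shows that
\[
\E[\bm S\mid\bm S_x]=\E[T\bm Z/y+\bm\varrho\mid\bm S_x],\qquad\varrho_\alpha=\frac1{2|\alpha|}\sum_t\eta_{t,\alpha}r_t,\qquad\|\bm\varrho\|_2\le\frac{na^3}{2y^2}.
\]
The law of $\bm S_x$ solves the continuity equation with velocity
\[
\E[\partial_x\bm S_x\mid\bm S_x]=-\sin x\;\E\big[(T-n'I_D)\bm Z/y+\bm\varrho\mid\bm S_x\big].
\]
Since $n\le2n'$, its $L^2$ norm is at most $a^2\sqrt{2\ell}+a^3\cot x$. The integral of this bound over $[x_0,\pi/2]$ is at most $3a^2\sqrt\ell+a^3\log n$. At $x=\pi/2$ the law is $\mathcal N(0,n'I_D)$. At the other end, $\|\bm S-\bm S_{x_0}\|_2\le x_0\sqrt{n'D}\le a\sqrt D\le a^2$. The triangle inequality gives the claim.
\end{proof}

\end{document}
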